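# Omitting a Write from Self-Generated Memory: Sharp Influence Laws without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model with incremental memory samples its next input from what it has stored, so one omitted write can alter the rest of the run. We determine how large the resulting change in expected loss can be. Our results cover smooth softmax memories of any depth, sampled at any positive temperature, with no contraction, stability, or convergence assumption. At every later time, the influence of write $j$ is $O(j^{-1/2})$. Without positional encoding, this improves to $O(j^{-1})$ for all writes made sufficiently long after the prompt. Both rates are attained by influences that do not vanish as the context grows. The total influence of these writes at time $T$ is $O(\sqrt{\log T})$ without positional encoding, whereas one bit of positional information can raise it to $T^{1/2-\eta}$ for any $\eta>0$.

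## 1 Introduction

A predictor that generates its own inputs feeds every stored entry back into later entries. Kasai [8] introduced the TRIM framework to study the signed influence $D_{j,T}$: the change in expected loss at time $T$ when write $j$ is omitted and the later computation is regenerated. He showed that direct deletion contributes $O(T^{-1})$. His conditions for regeneration to vanish are hypotheses on the regenerated run, and he left the query-change contribution open. The size of the influence itself was therefore undetermined. We ask two questions. How far can feedback amplify one omission? How much influence can all writes have together?

We answer them for sampled query–read–update–write loops, which include transformers with smooth activations. Such a loop can have several attractors or fail to converge [2]. A write receives attention of order $1/j$ just after it is stored, but unstable feedback can magnify this perturbation to order one along a trajectory.

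Our first result is that sampling noise limits the influence to $O(j^{-1/2})$, uniformly in $T$ (Theorem 4.1). Our main result is that the first-order effect cancels when the model has no positional encoding (Theorem 4.2). For writes not too close to the prompt, the bounds are as follows.

| Positional encoding | One write | Square sum | Total influence |
|---|---|---|---|
| Bounded | $O(j^{-1/2})$ | $\sum_j D_{j,T}^2\le C$ | $O(\sqrt T)$ |
| None | $O(j^{-1})$ | $\sum_j jD_{j,T}^2\le C$ | $O(\sqrt{\log T})$ |

Attention weights are often poor measures of importance [6]. In a position-free model, however, the weight that a write has when it is new bounds its signed influence for all time, up to a constant. The single-write and square-sum bounds in both rows are sharp (Theorem 5.1). We also give a condition on the original run alone under which the query-change contribution vanishes, and an example in which it persists.

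The cancellation has a structural cause. Without positional information, an omission is exactly a delay of one step together with one extra sampling transition (Proposition 3.1). The extra transition changes the dependence between the text just before the gap and the text just after it, but nearly preserves the law of each. The expected loss is, to second order, a sum of separate functions of these two pieces, so it barely registers their dependence.

Xiang [11] bounds the influence of a prompt when both runs are forced to follow the same text. Blumer et al. [2] prove convergence of free generation above a temperature threshold. Our bounds concern free generation at every temperature. Appendix A gives further comparisons and credits, and Appendices B–E contain the proofs.

## 2 Model and assumptions

### 2.1 Sampled memory model

For a memory $M$ with entries $(k_i,v_i,\beta_i)$, we use the readout of [8]:
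$$R_\tau(q;M):=\frac{\sum_i \exp(-\|q-k_i\|^2/(2\tau)+\beta_i)\,v_i}{\sum_i \exp(-\|q-k_i\|^2/(2\tau)+\beta_i)}.$$

The *state* $x_t$ lies in a finite set $\Sigma$. It may be the current token, or a fixed-length window of recent tokens and i.i.d. external inputs. There are $L$ layers, each with its own memory. A *prompt* consists of $n\ge1$ arbitrary initial entries per layer and an initial state $x_{n+1}$. Step $t>n$ starts from $h_t^0:=e_t(x_t)$ and does the following for $\ell=1,\dots,L$:

1. **Query:** $q_t^\ell:=\phi_t^\ell(h_t^{\ell-1})$.
2. **Read:** $r_t^\ell:=R_\tau(q_t^\ell;M_{t-1}^\ell)$.
3. **Update:** $h_t^\ell:=U_t^\ell(h_t^{\ell-1},r_t^\ell)$.
4. **Write:** append the entry $W_t^\ell(h_t^{\ell-1})$ to form $M_t^\ell$.

The step incurs the loss $f_t(h_t^L)\in[0,1]$ and draws $x_{t+1}$ from $p_t(x_t,\cdot\,;h_t^L)$. The read may also include the current step's own entry, as in a standard transformer.

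**(A1) Smoothness.** Hidden states, queries, readouts, and entries, including prompt entries, lie in fixed compact convex sets that the maps respect. On these sets the maps are $C^2$, with first and second derivatives bounded uniformly in $t$.

**(A2) Sampling.** There are $\varepsilon>0$, $\nu\ge1$, and a directed graph on $\Sigma$ in which every ordered pair of states is joined by a path of length exactly $\nu$. The probability $p_t(a,b;h)$ is at least $\varepsilon$ if $a\to b$ is an edge, and is zero otherwise.

**(A3) No positional encoding.** The maps do not depend on $t$.

Conditions (A1)–(A2) are assumed throughout, and (A3) only where stated. Constants $C,c>0$ depend on the model, but not on the prompt, the times, or the omitted writes.

A transformer with smooth activations, regularized normalization, and softmax sampling satisfies (A1)–(A2), with rotary or bounded absolute position encodings. It satisfies (A3) when it has no position encoding [9]. Dot-product scores correspond to $\beta_i=\|k_i\|^2/(2\tau)$, and parallel heads can be listed as successive layers.

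### 2.2 Sensitivity under teacher forcing

A *word of time $t$* is a sequence $w=(w_{n+1},\dots,w_{t-1})$ of states. At most one letter may instead be a blank $\varnothing$, at which nothing is appended. A word need not follow the graph. Feeding $w$ to the model determines the memories at time $t$. Let $P_w(a,\cdot)$ and $f_w(a)$ be the next-state law and the loss when $x_t=a$. We write $x_{<t}$ for $(x_{n+1},\dots,x_{t-1})$.

Let $\Delta_i$ denote the difference caused by any substitution at position $i$. Set $\alpha(t,i):=t^{-3/4}i^{-1/4}$. For $i\le t$,
$$\frac1t\le\alpha(t,i)\le\frac1i,\qquad \frac1t\sum_{s=i}^t\alpha(s,i)\le4\alpha(t,i),\qquad\sum_{s\ge i}\alpha(s,i)^2\le\frac3i.\tag{1}$$

**Lemma 2.1 (First and second differences).** *Let $Y_w$ be an entry of $P_w$ or $f_w$, for words of time $t$. For $n<i<t$, we have $|\Delta_iY|\le C\alpha(t,i)$. For blank-free words and $i<i'<t$, we have $|\Delta_i\Delta_{i'}Y|\le C\alpha(t,i)/i$. Under (A3), also $|Y_{wa}-Y_w|\le C/t$ for blank-free $w$ and $a\in\Sigma$.*

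The proof is in Appendix B.

## 3 Omission comparisons

For a deterministic set $S$ of steps, the *regenerated run* skips the appends at those steps, in every layer. It recomputes everything afterwards, including sampled states and biases. (Kasai retains the original biases; the conventions agree when biases are constant.) Let $\Lambda_T^S$ be its expected loss at time $T$, and let $\Lambda_T$ be that of the original run. The *signed influence* is
$$D_{j,T}:=\Lambda_T^{\{j\}}-\Lambda_T.$$
It does not depend on how the two runs share randomness.

Let $S\subseteq\{n+2,\dots,T-1\}$. Number the steps outside $S$ consecutively from $n+1$, so that step $T$ receives the number $N:=T-|S|$. Let $y_i$ be the state at the step numbered $i$. Let $d_i$ count the omitted steps between those numbered $i-1$ and $i$. We call any sequence $(d_i)_{i\ge n+2}$ of nonnegative integers a *schedule*.

**Proposition 3.1 (Omission as delay).** *Under (A3),*
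$$\mathbb P(y_i=b\mid y_{<i})=\big(P_{y_{<i-1}}P_{y_{<i}}^{\,d_i}\big)(y_{i-1},b),\qquad \Lambda_T^S=\mathbb E f_{y_{<N}}(y_N).\tag{2}$$
*If the graph in (A2) contains every ordered pair, then for $n+2\le j<T$,*
$$D_{j,T}=\Lambda_{T-1}-\Lambda_T+\operatorname{Cov}\big(\lambda_j,f_{x_{<T-1}}(x_{T-1})\big),\qquad \lambda_j:=\frac{(P_{x_{<j-1}}P_{x_{<j}})(x_{j-1},x_j)}{P_{x_{<j-1}}(x_{j-1},x_j)},$$
*where the covariance is taken in the original run.*

The proof is in Appendix C.1. The term $\Lambda_{T-1}-\Lambda_T$ is the increase in whole-memory gain from one more entry. The covariance can be evaluated without regenerating anything.

## 4 Signed influence and long-context laws

### 4.1 The square-root law

**Theorem 4.1 (Square-root law).** *For $n<j<T$,*
$$|D_{j,T}|\le Cj^{-1/2},\qquad\text{and}\qquad \sum_{n<j<T}D_{j,T}^2\le C.$$
*In particular, $\sum_j|D_{j,T}|\le C\sqrt T$.*

The proof is in Appendix D.2.

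### 4.2 The reciprocal law

Call $j$ *late* if $j-\sqrt j\ge n$. This excludes only about $\sqrt n$ writes after the prompt. For $j\in S$, let $i(j):=j-|S\cap[1,j)|$ be the memory position that write $j$ would have filled.

**Theorem 4.2 (Reciprocal law).** *Assume (A3).*

*(i) Single write. For every late $j$ and every $T>j$,*
$$|D_{j,T}|\le C/j.$$

*(ii) Total influence. With sums over late $j<T$,*
$$\sum_j jD_{j,T}^2\le C,\qquad \sum_j|D_{j,T}|\le C\sqrt{\log(T/n)}.$$

*(iii) Whole future. Let $x^{\rm R}$ be the run that omits a late write $j$. The laws of the infinite sequences $(x^{\rm R}_{t+1})_{t\ge2j}$ and $(x_t)_{t\ge2j}$ are within $C/j$ in total variation.*

*(iv) Many writes. For every deterministic set $S$ of late steps before $T$,*
$$\big|\Lambda_T^S-\Lambda_{T-|S|}\big|\le C\sum_{i:\,d_i>0}\frac1i,\qquad \big|\Lambda_T^S-\Lambda_T\big|\le C\sum_{j\in S}\frac1{i(j)}.$$

The proof is in Appendices D.3–D.5. By (iv), omitting any prescribed $o(m)$ late writes from $[m,2m]$ changes the expected loss by $o(1)$, uniformly over later times.

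### 4.3 Decay of the three contributions

Suppose the loss is a multiple of the squared distance from one layer's readout to a fixed target. Kasai's decomposition writes $D_{j,T}$ as three successive changes in expected loss at that layer. The *query-change contribution* replaces the original query by the regenerated one. The *direct-deletion contribution* removes entry $j$. The *regeneration contribution* replaces the remaining entries by the regenerated ones.

**Corollary 4.3 (Decay from a condition on the original run).** *Assume (A3). Suppose that in the original run each map $R_\tau(\cdot\,;M_t^\ell)$ converges in probability, uniformly on the query set, to a deterministic map. Then, for every fixed $j\ge n+2$ and every coupling of the runs, $D_{j,T}$ and all three contributions tend to zero as $T\to\infty$.*

The proof is in Appendix D.6.

## 5 Sharpness and persistence

**Theorem 5.1 (Both laws are attained).** *For every $\eta>0$ there are two fixed one-layer models with the following properties, for all large $n$ and all $T\ge n^{1+\eta}$.*

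*(i) The first satisfies (A1)–(A3). For some prompt of length $n$, we have $|D_{j,T}|\ge c/j$ for every $j\in[2n,3n]$.*

*(ii) The second satisfies (A1)–(A2), and its maps depend on $t$ only through $(-1)^t$. For some prompt of length $n$, we have $|D_{j,T}|\ge cj^{-1/2}$ for every odd $j\in[2n,3n]$. For some prompt of length $n$, omitting $O(\sqrt n)$ of these writes changes $\Lambda_T$ by at least $0.8$.*

*For each $n$, one prompt gives the bound on $D_{j,T}$ for infinitely many $T$. These bounds therefore also hold for $\limsup_T|D_{j,T}|$.*

The proof is in Appendix E.1. Taking $n=\lfloor T^{1/(1+\eta)}\rfloor$ in (ii) gives total influence at least $cT^{1/(2+2\eta)}$.

**Corollary 5.2 (Persistent query change).** *There is a two-layer model satisfying (A1)–(A3) in which the regeneration contribution is zero and the query-change contribution obeys the lower bounds of Theorem 5.1(i), including the bound on the upper limit.*

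The proof is in Appendix E.2.

## 6 Conclusions and Future Directions

In a sampled softmax memory, the worst-case influence of a late write has order $j^{-1/2}$ with positional information and order $j^{-1}$ without it. Neither law requires the feedback to be stable. The query-change contribution vanishes when the original readout maps have deterministic limits, and it can persist otherwise.

The results have three limits. First, we do not know whether the total influence $\sqrt{\log T}$ is attained; our position-free example gives only a positive constant. Second, the constants can be exponential in depth and score width, so we make no numerical claim about trained networks. Third, the assumptions exclude ReLU activations, unbounded position biases, and continuous recurrent states such as the leaky averages of Memory Mosaics [12]. Extending the reciprocal law to such states is a natural next step.

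# Supplementary Material

## A Related work and positioning (Section 1)

**Write omission.** The intervention, the signed influence, and the three contributions are Kasai's [8]. His maps are merely measurable, and his persistent example has a writer that compares the memory length with the clock. No bound decaying in $j$ is possible at that generality. We add smoothness and sampling noise, and we let the original writes be generated by the model itself.

**Teacher-forced sensitivity.** Xiang [11] proves that a fixed prompt changes hidden states by $O((\log t)^{L-1}/t)$ along a common continuation. The first-difference part of Lemma 2.1 uses the same layer recursion. Given that estimate, the pointwise bound of Theorem 4.1 is in the classical spirit of Kakutani [7]. The reciprocal law cannot follow from a pathwise estimate of this kind: conditionally on the omitted state, the influence can have order $j^{-1/2}$ even under (A3) (Appendix E.1).

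**Long-run generation.** Blumer et al. [2] freeze the cache to obtain a Markov chain and derive a limiting differential equation. They prove convergence at high temperature and give examples with several limits or none. We also freeze the memory, as is standard in stochastic approximation [1], but use no property of the limiting flow.

**Techniques.** Lemma D.1 is a finite-difference form of the likelihood-ratio method [4], analogous to the derivative formulas of [3]. Lemma D.2 combines Doeblin couplings [10] with the usual two-copy symmetrization of a covariance. The lock-in mechanism of Appendix E is a nonlinear urn [5].

## B Sensitivity under teacher forcing (Section 2)

*Proof of Lemma 2.1.* Let $\Psi$ have bounded first and second derivatives on a convex set, and let $u$ take values in that set. Integrating over the bilinear interpolation of its four values gives
$$\|\Delta_i\Delta_{i'}\Psi(u)\|\le C\big(\|\Delta_i\Delta_{i'}u\|+\max\|\Delta_iu\|\cdot\max\|\Delta_{i'}u\|\big).\tag{B.1}$$
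Since $\alpha(t,i)\alpha(t,i')\le\alpha(t,i)/i$, the two difference bounds of the lemma are preserved by composition with such maps.

We show by induction on $\ell$ that
$$\|\Delta_ih_s^\ell\|\le C\alpha(s,i)\quad(s>i),\qquad \|\Delta_i\Delta_{i'}h_s^\ell\|\le C\alpha(s,i)/i\quad(s>i').$$
Both differences vanish for $\ell=0$. Assume the bounds at layer $\ell-1$. They then hold for the queries and entries of layer $\ell$. The readout at time $s$ is $A_s/B_s$, where
$$(A_s,B_s):=\frac1s\sum_u \exp\big(-\|q_s-k_u\|^2/(2\tau)+\beta_u\big)(v_u,1).$$
The memory has at least $s/3$ entries, so $B_s\ge c$.

For the first difference, the summand $u=i$ changes by at most $C$, even if it becomes blank. Summands with $u<i$ change by at most $C\alpha(s,i)$, and those with $u>i$ by at most $C\alpha(u,i)$. By (1), the average changes by at most $C\alpha(s,i)$.

For the mixed difference, apply (B.1) to each summand.

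- If $u<i'$ and $u\ne i$, position $i'$ acts only through the query, and $\Delta_i$ of the arguments is $O(1/i)$. The bound is $C\alpha(s,i)/i$.
- If $u\in\{i,i'\}$, one of the two first differences is $O(1/i)$. The bound is $C/i$.
- If $u>i'$, the bound is $C\alpha(u,i)/i$.

By (1), the average is at most $C\alpha(s,i)/i$. Composing with the quotient and with $U_s^\ell$ closes the induction. Composing with the output maps gives the bounds for $Y$.

Under (A3), $Y_{w\varnothing}=Y_w$. The last claim is then the first-difference bound at position $t$. □

## C Omission comparisons (Section 3)

### C.1 Proof of Proposition 3.1

The step numbered $i-1$ reads the memory of $y_{<i-1}$, draws a state from $P_{y_{<i-1}}(y_{i-1},\cdot)$, and appends its entry. Each of the next $d_i$ steps reads the memory of $y_{<i}$ and leaves it unchanged. By (A3), none of these operations depends on the actual time. This proves (2).

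For $S=\{j\}$, only $d_j$ is nonzero, and it equals one. When all transitions are positive, the law of $y$ on any finite horizon beyond $j$ has density $\lambda_j$ with respect to the law of $x$. Hence $\mathbb E\lambda_j=1$ and $\Lambda_T^{\{j\}}=\mathbb E[\lambda_jf_{x_{<T-1}}(x_{T-1})]$. □

### C.2 Uniform estimates for schedules

Let $\mathcal P$ be the convex set of stochastic matrices that are at least $\varepsilon$ on edges and zero elsewhere. We use the maximum-row-sum norm.

The support of a product of matrices in $\mathcal P$ depends only on the number of factors, and its nonzero entries are at least $\varepsilon^\nu$. With $\nu$ or more factors, all entries are positive. Thus each $P\in\mathcal P$ has a unique stationary law $\pi$. Let $\Pi$ have all rows equal to $\pi$. Then
$$\|P^k-\Pi\|\le C\rho^k,\qquad \rho:=\max\{1/2,(1-\varepsilon^\nu)^{1/\nu}\}.$$

If $E$ has zero row sums, then $\|EP^b\|=\|E(P^b-\Pi)\|\le C\rho^b\|E\|$. The derivative of $P^d$ in direction $E$ is $\sum_{a+b=d-1}P^aEP^b$. The second derivative is a sum of terms $P^aEP^bE'P^{b'}$ with $a+b+b'=d-2$, and of the same terms with $E,E'$ exchanged. Both derivatives are therefore bounded uniformly in $d$.

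Letting $d\to\infty$ gives $\|\Pi-\Pi'\|\le C\|P-P'\|$. Telescoping the product $P^k-\Pi=(P-\Pi)^k$, valid for $k\ge1$, then gives, for all $k\ge0$,
$$\|(P^k-\Pi)-(P'^k-\Pi')\|\le C(k+1)\rho^k\|P-P'\|.\tag{C.1}$$

Define the *equilibrium loss* $\Phi(w):=\pi_w\cdot f_w$, the limit of each entry of $P_w^df_w$. By (B.1) and the uniform derivative bounds, $\Phi$ satisfies all the conclusions of Lemma 2.1. Likewise, the law of $y_t$ in (2) satisfies the two difference bounds in the letters at positions up to $t-2$, uniformly over schedules.

**Lemma C.1 (Local equilibrium).** *Under (A3), for every schedule and every late $N$,*
$$\big|\mathbb Ef_{y_{<N}}(y_N)-\mathbb E\Phi(y_{<N})\big|\le C/N.$$
*Consequently, $|\Lambda_{N+1}-\Lambda_N|\le C/N$.*

*Proof.* Put $g_k(w):=(P_w^k-\Pi_w)f_w$, so that $P_wg_k(w)=g_{k+1}(w)$. By (2), Lemma 2.1, and (C.1), with $k':=k+d_t$,
$$\begin{aligned}\mathbb E\,g_k(y_{<t})(y_t)&=\mathbb E\big(P_{y_{<t-1}}g_{k'}(y_{<t})\big)(y_{t-1})\\&=\mathbb E\,g_{k'+1}(y_{<t-1})(y_{t-1})+O\big((k'+1)\rho^{k'}/t\big).\end{aligned}$$
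Start from $t=N$ and $k=0$, and iterate down to $t_0:=\max\{n+1,\lceil N/2\rceil\}$. The values of $k'$ increase strictly, so the errors sum to $O(1/N)$. The remaining term is $O(\rho^{N-t_0})$, which is $O(1/N)$ because $N$ is late.

The last assertion follows from $|\Phi(wa)-\Phi(w)|\le C/N$. □

## D Signed influence and long-context laws (Section 4)

### D.1 Differences of expected values

**Lemma D.1 (Likelihood-ratio bounds).** *Let $w$ range over a product of at most $\sqrt j$ finite sets. Under $\mathbb P_w$, let finitely many finite-valued variables $z_t$, indexed by consecutive $t\ge j$, have conditional laws $p_t^w(\cdot\mid z_{<t})$. Assume that the supports do not depend on $w$ and that nonzero probabilities are at least $c$. With $\alpha_t:=\alpha(t,j)$, assume for $i\ne i'$ that*
$$|\Delta_ip_t|\le C\alpha_t,\qquad|\Delta_i\Delta_{i'}p_t|\le C\alpha_t/j.$$
*Let $F(z)\in[0,1]$ and $V(w):=\mathbb E_wF$. Fix any reference $w^\circ$. Let $\sigma_t$ be the $L^2$ norm of the $t$-th Doob martingale increment of $F$ under $\mathbb P_{w^\circ}$, and put $s:=\sum_t\alpha_t\sigma_t$. Then, at every $w$,*
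$$|\Delta_iV|\le Cs,\qquad|\Delta_i\Delta_{i'}V|\le Cj^{-1/2}s,\qquad s\le Cj^{-1/2}.$$
*Moreover, $d\mathbb P_w/d\mathbb P_{w^\circ}$ has $L^2$ norm at most $C$.*

*Proof.* All norms are taken under $\mathbb P_{w^\circ}$. The likelihood ratios are martingales $Z_t^w=Z_{t-1}^w(1+\zeta_t^w)$ starting from one. Changing the coordinates of $w^\circ$ one at a time gives
$$|\zeta_t|\le C\sqrt j\,\alpha_t,\qquad|\Delta_i\zeta_t|\le C\alpha_t,\qquad|\Delta_i\Delta_{i'}\zeta_t|\le C\alpha_t/j.$$

Let $a_t,b_t,c_t$ be the largest $L^2$ norms of $Z_t$, $\Delta_iZ_t$, and $\Delta_i\Delta_{i'}Z_t$, over all parameters and substitutions. By the product rule for differences, the $t$-th increments of these martingales have norms at most
$$C\alpha_t\sqrt j\,a_{t-1},\qquad C\alpha_t(\sqrt j\,b_{t-1}+a_{t-1}),\qquad C\alpha_t(\sqrt j\,c_{t-1}+b_{t-1}+a_{t-1}/j),\tag{D.1}$$
respectively.

Squared norms of martingale increments add, and $\sum_tj\alpha_t^2\le3$. The discrete Grönwall inequality therefore gives, in turn,
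$$a_t^2\le C,\qquad b_t^2\le C/j,\qquad c_t^2\le C/j^2.$$
The last two quantities in (D.1) are thus at most $C\alpha_t$ and $Cj^{-1/2}\alpha_t$.

Now $\Delta_iV=\mathbb E_{w^\circ}[F\,\Delta_iZ]$ at the final time, and the martingale $\Delta_iZ$ starts from zero. Expand both factors in martingale increments and apply Cauchy–Schwarz to each term. This gives $|\Delta_iV|\le Cs$. The same argument applies to $\Delta_i\Delta_{i'}V$. Finally, $\sum_t\sigma_t^2\le1$ and (1) give $s\le Cj^{-1/2}$. □

We also use a form of Hardy's inequality. If $\sum_t\sigma_t^2\le1$ and $s_j:=\sum_{t\ge j}\alpha(t,j)\sigma_t$, then
$$s_j\le Cj^{-1/2},\qquad\sum_js_j^2\le20.\tag{D.2}$$
The second bound is Schur's test, since $\sum_{t\ge j}\alpha(t,j)t^{-1/2}\le5j^{-1/2}$ and $\sum_{j\le t}\alpha(t,j)j^{-1/2}\le4t^{-1/2}$.

### D.2 Proof of Theorem 4.1

After step $T$, draw a coin $F\in\{0,1\}$, indexed by $T+1$, with success probability $(1+2\cdot\text{loss})/4$. Then $D_{j,T}$ is twice the change in $\mathbb EF$. Let $\sigma_t$ be the norms of the Doob increments of $F$ in the original run. They do not depend on $j$.

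Both runs give the same law to the states through $x_{j+1}$. Condition on these states. Apply Lemma D.1 to $x_{j+2},\dots,x_T$ and the coin, with the single parameter $w_j\in\{x_j,\varnothing\}$ and reference $x_j$. Lemma 2.1 and (A2) supply its hypotheses.

Averaging over the conditioning and using Jensen's inequality gives $|D_{j,T}|\le Cs_j$. The theorem follows from (D.2) and Cauchy–Schwarz. □

### D.3 Cutting a Markov chain

**Lemma D.2 (Decoupling).** *Consider a finite, possibly inhomogeneous Markov chain on $\Sigma$ in which each product of $\nu$ consecutive kernels has all entries at least $\varepsilon^\nu$. Split its path into an initial part $A$ and a final part $B$ of length $m+1$. Let $V(A,B)\in[0,1]$ be defined on all sequences. Suppose $|\Delta_i\Delta_{i'}V|\le\delta$ whenever $i$ is a position of $A$ and $i'$ is a position of $B$ other than the last. If $\widetilde B$ is a copy of $B$ independent of $A$, then*
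$$|\mathbb EV(A,B)-\mathbb EV(A,\widetilde B)|\le C(\delta+\rho^m).$$

*Proof.* Two forward copies of the chain can be coupled to meet at the end of each block of $\nu$ steps with probability at least $\varepsilon^\nu$, and to move together afterwards. The same holds backward in time, because Bayes' rule gives
$$\mathbb P(y_{t-\nu}=a\mid y_t=b)\ge\varepsilon^\nu\,\mathbb P(y_{t-\nu}=a).$$

Draw two independent copies $(a,b)$ and $(a',b')$ of the pair formed by the last state of $A$ and the first state of $B$. Given these, generate coupled backward paths $A,A'$ from $a,a'$. Independently, generate coupled forward paths $B,B'$ from $b,b'$.

Then $(A,B)$ and $(A',B')$ have the law of the chain, while $(A,B')$ and $(A',B)$ have the product law. Twice the difference to be bounded is therefore
$$\mathbb E\big[V(A,B)-V(A',B)-V(A,B')+V(A',B')\big].$$

Let $n_A$ and $n_B$ count the disagreements between $A,A'$ and between $B,B'$. Given the four boundary states, these counts are independent and have means at most $\nu\varepsilon^{-\nu}$. If the last states of $B$ and $B'$ agree, the bracket is a sum of $n_An_B$ mixed differences, each of size at most $\delta$. Otherwise it has size at most $2$, and this case has probability at most $C\rho^m$. □

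### D.4 Changing one gap

Assume (A3). Run the chain (2) through index $2N$. Then draw a coin $y_{2N+1}$ with success probability $(1+2\Phi(y_{<N}))/4$. Postponing the coin in this way lets us treat gaps near $N$ together with all others.

**Proposition D.3.** *Let two schedules $d,d'$ differ only at a late index $j\le N$. Let $F\in[0,1]$ be a function of $(y_t)_{2j\le t\le2N+1}$. Define $s_j$ as in (D.2) from the Doob increments of $F$ under $d$. Then*
$$|\mathbb E_dF-\mathbb E_{d'}F|\le C\big(j^{-1/2}s_j+j^{-9/8}\big)\le C/j.$$

*Proof.* Put $m:=\lceil j^{1/8}\rceil$. We may assume that $j$ is large enough for $\nu\le m$ and $3m\le\sqrt j$. Then $j-m>n$ and $j+2m<2j$.

Condition on the states through $y_{j-m}$, whose law is the same under both schedules. For every block $Y=(y_{j-m+1},\dots,y_{j+m})\in\Sigma^{2m}$, let $V(Y)$ be the expectation of $F$ when the chain is continued from $Y$. This function is also the same under both schedules.

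Let $P:=P_{y_{<j-m}}$. By Lemma 2.1 and Appendix C.2, the law of $y_t$ given its past is within $Cm/j$ of $P^{d_t+1}(y_{t-1},\cdot)$ for $j-m<t\le j+2m$. We call the Markov chain with kernels $P^{d_t+1}$ the *frozen chain* for $d$, and define it likewise for $d'$.

*Step 1: mixed differences.* Fix the last state $b$ of the block. Apply Lemma D.1, with the other letters of $Y$ as parameters and all later variables as $z$. Its hypotheses follow from Appendix C.2, because the block positions are comparable to $j$ and $\alpha(N,j)\le C\alpha(2N+1,j)$. We obtain
$$|\Delta_i\Delta_{i'}V|\le Cj^{-1/2}s(Y^\circ)$$
for any reference block $Y^\circ$ ending in $b$, where $s(Y^\circ)$ is the quantity $s$ of that lemma.

Each $b$ has conditional probability at least $\varepsilon^{\nu^2}$ under $d$. Indeed, it can be reached from any state by $\nu$ transitions of (2), each with probability at least $\varepsilon^\nu$. Some block ending in $b$ therefore has $s(Y^\circ)\le\varepsilon^{-\nu^2}\mathbb E_ds(Y)$.

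Thus all mixed differences that avoid the last position are at most
$$\delta:=Cj^{-1/2}\,\mathbb E_ds(Y).$$
By Jensen's inequality, the average of $\delta$ over the conditioning is at most $Cj^{-1/2}s_j$.

*Step 2: oscillation.* Continue any two blocks for $m$ further steps. By comparison with the frozen chain, the continuations can be coupled to agree at index $j+2m$, except with probability $C(m^2/j+\rho^m)$.

When they agree, the two histories differ in at most $3m$ earlier positions. Apply the first-difference bound of Lemma D.1 with those positions as parameters. It shows that the expectations of $F$ differ by at most $Cmj^{-1/2}$. Hence
$$\max V-\min V\le Cmj^{-1/2}.$$

*Step 3: freezing.* Under either schedule, the law of $Y$ is within $Cm^2/j$ of its frozen law in total variation. By Step 2, passing to the frozen law changes $\mathbb EV$ by at most
$$Cm^3j^{-3/2}\le Cj^{-9/8}.$$

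*Step 4: cancellation.* Cut the frozen chain into $A=(y_{j-m+1},\dots,y_{j-1})$ and $B=(y_j,\dots,y_{j+m})$. By Step 1 and Lemma D.2, making the two parts independent changes $\mathbb EV$ by at most $C(\delta+\rho^m)$, under either schedule.

The law of $A$ is the same under $d$ and $d'$. Under either schedule, $y_j$ has law $P^k(y_{j-m},\cdot)$ for some $k\ge m$, which is within $C\rho^m$ of the stationary law of $P$. The later kernels agree. So the two laws of $B$, and hence the two product laws, are within $C\rho^m$ of each other.

Adding the errors and averaging over the conditioning proves the first inequality. The second follows from (D.2). □

### D.5 Proof of Theorem 4.2

*Parts (i)–(ii).* Take $N=T-1$ and let $F$ be the coin. Let $d$ be the zero schedule, and let $d'$ have the single nonzero entry $d'_j=1$. Proposition 3.1 and Lemma C.1 give
$$D_{j,T}=2(\mathbb E_{d'}F-\mathbb E_dF)+O(1/T).$$
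By Proposition D.3,
$$|D_{j,T}|\le C\big(j^{-1/2}s_j+j^{-9/8}+T^{-1}\big)\le C/j.$$

Neither $F$ nor $d$ depends on $j$, so (D.2) yields
$$\sum_jjD_{j,T}^2\le C\Big(\sum_js_j^2+\sum_jj^{-5/4}+\sum_{j<T}jT^{-2}\Big)\le C.$$
Cauchy–Schwarz and $\sum_{n<j<T}1/j\le\log(T/n)$ give the bound on total influence.

*Part (iii).* Use the same schedules, and let $F$ indicate any event determined by finitely many $y_t$ with $t\ge2j$. Proposition D.3 applies once $N$ is large. Such events form a generating algebra, and $y_t=x^{\rm R}_{t+1}$ for $t\ge j$ under $d'$.

*Part (iv).* Assume $S\ne\emptyset$, take $N=T-|S|$, and let $F$ be the coin. Every index with $d_i>0$ lies between $\min S$ and $N$, so it is late. Pass from the zero schedule to that of $S$, one index at a time. By Proposition D.3, index $i$ costs at most $C/i$. Lemma C.1 adds $O(1/N)$, which is absorbed in the sum. This proves the first bound.

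The indices with $d_i>0$ are exactly the values $i(j)$ for $j\in S$. Lemma C.1 also gives
$$|\Lambda_T-\Lambda_N|\le C|S|/N\le C\sum_{j\in S}1/i(j).$$
The second bound follows. □

### D.6 Proof of Corollary 4.3

Apply Lemma D.1 as in Appendix D.2. The density of the regenerated state sequence with respect to the original one is bounded in $L^2$, uniformly in the horizon. Events whose probability vanishes in the original run therefore have vanishing probability in the regenerated run.

Along a common state sequence, the proof of Lemma 2.1 shows that omitting $j$ changes each readout map by $O(\alpha(t,j))$, uniformly in the query. Hence the regenerated readout maps converge in probability to the same deterministic limits. So do the readout maps of the original memories with entry $j$ removed. The direct-deletion and regeneration contributions now vanish by bounded convergence.

The matrices $P_w$ and vectors $f_w$, and hence $\Phi(w)$, also have the same deterministic limits in both runs. Lemma C.1 gives $D_{j,T}\to0$. The query-change contribution is $D_{j,T}$ minus the other two, so it vanishes as well. □

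## E Sharpness and persistence (Section 5)

### E.1 Proof of Theorem 5.1

**Construction.** Put $\kappa:=1+1/\eta$ and $g(u):=\frac12\tanh(16\kappa u)$. Choose smooth functions $\chi,\psi:\mathbb R\to[0,1]$ such that:

- $\chi=0$ on $[1/4,\infty)$ and $\chi=1$ on $(-\infty,1/5]$;
- $\psi(u)=1$ for $u\ge1/(16\kappa)$ and $\psi(u)=0$ for $u\le-1/(16\kappa)$.

The models use signs $\xi_t,\omega_t\in\{-1,1\}$. In the first, the state is $(\xi_{t-1},\xi_t,\omega_t)$, and each new $\xi_t$ is an independent fair input. In the second, the state is $\omega_t$, and the maps supply $\xi_t=(-1)^t$.

Keys, queries, and biases are zero, and a step reads only earlier entries. Step $t$ writes the value
$$(\omega_t+\xi_t-\xi_{t-1},\,0,\,0).$$
The prompt consists of $n$ values $(z/n,1,1/n)$ with $|z|\le n$, and an initial state with $\omega_{n+1}=\xi_n$.

When the memory has $m$ entries, the readout $r$ has $r_2=n/m$ and $r_3=1/m$. Put
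$$u:=r_1+r_3(\omega_t-\xi_{t-1}).$$
The loss is $\psi(u)$, and $\omega_{t+1}$ is drawn with mean $\chi(r_2)g(u)$. Conditions (A1)–(A2) hold with $\varepsilon=1/8$ and $\nu=2$, and the first model satisfies (A3).

**Effect of an omission.** Let $Z_m:=mu$ at the step that reads $m$ entries. In the original run the $\xi$ terms telescope. Thus $Z_n=z$, and $Z$ is a Markov chain with increments $\pm1$ of mean $\chi(n/m)g(Z_m/m)$. Define $H_m(z):=\mathbb E\psi(Z_m/m)$.

For $m\le4n$, the increments are fair and independent of $\xi$. Omitting a write $j\in[2n,3n]$ discards one fair increment and adds $\xi_{j-1}-\xi_j$ to $Z$. At equal memory lengths $m\ge4n$, this has the same effect in law as shifting the initial value by $\xi_{j-1}-\xi_j$. With $H:=H_{T-2}$, and since $H_{T-1}=H+O(1/T)$,
$$D_{j,T}=\mathbb EH(z+\xi_{j-1}-\xi_j)-H(z)+O(1/T).\tag{E.1}$$

**Lock-in.** We claim that, for large $n$ and all $m\ge n^{1+\eta}/2$,
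$$H_m(z)\ge0.9\ \text{ if }z\ge100\sqrt n,\qquad H_m(z)\le0.1\ \text{ if }z\le-100\sqrt n.\tag{E.2}$$

Let $X_m$ be the martingale part of $Z_m$, with $X_n=0$. Apply Kolmogorov's inequality on each interval $[2^kn,2^{k+1}n]$. The failure probabilities sum to at most $\frac2{81}\sum_{k\ge0}2^{-k/2}<0.1$. So, with probability at least $0.9$,
$$|X_m|\le9\sqrt n\,(m/n)^{3/4}\quad\text{for all }m\ge n.$$
Work on this event and suppose $z\ge100\sqrt n$. Define the barrier
$$B_m:=\min\Big\{100\sqrt n\,\max\{1,m/(5n)\}^\kappa,\ \frac m{8\kappa}\Big\}.$$
For large $n$, we have $B_m\ge2|X_m|$ and $B_{m+1}\le(1+2\kappa/m)B_m$. Also $B_m=100\sqrt n$ for $n\le m\le5n$.

We show by induction that $Z_m-X_m\ge B_m$. This holds at $m=n$. If it holds at $m$, then $Z_m\ge B_m/2$, so the drift is nonnegative. That suffices when $m<5n$. For $m\ge5n$, use $g(u)\ge4\kappa u$ on $[0,1/(16\kappa)]$. The drift is then at least
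$$g\big(B_m/(2m)\big)\ge2\kappa B_m/m\ge B_{m+1}-B_m,$$
which closes the induction.

For $m\ge n^{1+\eta}/2$, we have $(m/(5n))^{\kappa-1}\ge10^{-1/\eta}n$. Hence $B_m=m/(8\kappa)$ when $n$ is large, and $Z_m/m\ge1/(16\kappa)$. The argument for negative $z$ is symmetric. This proves (E.2).

**Choice of prompt.** Let $a$ be an even integer in $[100\sqrt n,100\sqrt n+2]$. By (E.2),
$$H(3a)-2H(a)+H(-a)\le-0.7.$$
The left side is a sum of $a^2$ second differences of step $2$. So some even $z$ with $|z|\le3a$ satisfies
$$|H(z+2)-2H(z)+H(z-2)|\ge0.7/a^2.$$
In the first model, the main term of (E.1) is one quarter of this second difference. Since $1/T=o(1/n)$, part (i) follows.

Similarly, $H(a)-H(-a)\ge0.8$, so $H(z+2)-H(z)\ge0.8/a$ for some even $z$ with $|z|\le a$. In the second model, $\xi_{j-1}-\xi_j=2$ for odd $j$. Equation (E.1) gives the first claim of (ii).

Omitting $a$ odd writes from $[2n,3n]$ shifts the initial value by $2a$. Starting from $z=-a$, the expected loss changes by $H_{T-1-a}(a)-H_{T-1}(-a)\ge0.8$. This proves the second claim of (ii).

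For each $n$, the possible values of $z$ form a finite set independent of $T$. One of them therefore works for infinitely many $T$. □

In the first model, conditioning on $(\xi_{j-1},\xi_j)=(1,-1)$ also produces the first difference $H(z+2)-H(z)$. The conditional influence can thus have order $j^{-1/2}$ under (A3), although its average is $O(1/j)$.

### E.2 Proof of Corollary 5.2

Add a second layer to the first model, and take $\tau=1/3$. Its prompt entries are zero, its writes are $(k,v,\beta)=(\xi_t,\xi_t,0)$, and its query is $\psi(u)$. The loss is the square of its readout.

The two runs share the inputs $\xi_t$. The regeneration contribution at this layer is therefore zero, and direct deletion contributes $O(1/T)$. It remains to bound $D_{j,T}$ from below.

Let $\bar\psi(u)$ be the expected loss at query $\psi(u)$ when the second memory holds the prompt and $T-2-n$ independent fair signs. In the original run, $Z$ is independent of the random signs $\xi$. In the regenerated run, it depends on the stored random signs only through $\xi_{j-1}$. Resampling, adding, or removing one stored sign changes the loss by $O(1/T)$. Hence (E.1) holds with $\bar\psi$ in place of $\psi$ in the definition of $H$.

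As $n\to\infty$ with $T\ge n^{1+\eta}$, the second readout at query $q$ tends in probability to $\tanh(3q)$. For large $n$, therefore, $\bar\psi\ge0.98$ where $\psi=1$, and $\bar\psi\le0.02$ where $\psi=0$. The lock-in estimate gives
$$H(3a)-2H(a)+H(-a)\le-0.6,$$
and the prompt is chosen as in Appendix E.1. □
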